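# A Sharp Worst-Case Threshold for Robust Entrainment of Oscillator Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much error in the phase response curves (PRCs) of an oscillator ensemble can be tolerated by one periodic input whose energy does not grow with the number of harmonics in the PRCs. We use the averaged phase model, with a compact finite-dimensional family of nominal PRCs and errors of root mean square size at most $\varepsilon$. In the worst case over families with given inner products, the answer is a critical tolerance $\varepsilon_*$ defined by a semidefinite program. For $N$ orthonormal PRCs it equals $1/\sqrt N$. Below $\varepsilon_*$, every such family is entrained with bounded energy. Above $\varepsilon_*$, all but a vanishing fraction of the families with $K$ harmonics require energy of order $K$. A random waveform attains this order, provided that the errors cannot cancel a PRC entirely. At $\varepsilon_*$ itself, the energy for most families is already at least of order $K/\log^4K$.

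## 1. Introduction

Entrainment by a weak periodic signal is a basic way to regulate chemical and biological rhythms, and its theory rests on the phase response curve [1, 2]. In neural stimulation one electrode acts on many cells. Their PRCs differ, and each is measured with error. An optimized waveform is useful only if its advantage survives both kinds of variation.

Harada et al. [3] found the waveform of given energy with the widest locking range. Zlotnik and Li [4] found the minimum-energy waveform for an ensemble with a common PRC and an interval of natural frequencies. They also gave numerical evidence that it remains better than generic waveforms when the parameters of the Hodgkin–Huxley model are perturbed. Later work treats fast, subharmonic and global entrainment for a known PRC [5, 6, 7]. Closest to our question, Wilson and Moehlis [8] and Wilson et al. [9] design low-energy stimuli under sufficient conditions for entraining uncertain or heterogeneous oscillators. To our knowledge, the amount of error at which every design loses its advantage has not been determined.

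In this paper, we determine that amount for the averaged model of [4]. Fix the inner products of a compact $d$-dimensional family of nominal PRCs, and let $\varepsilon_0>0$ be the smallest root mean square (RMS) size of a member. These data define a number $\varepsilon_*\le\varepsilon_0$. Choose the family at random among those with the given inner products and $K$ harmonics. With probability tending to one as $K\to\infty$, the least energy that guarantees entrainment under all RMS errors up to $\varepsilon$ has the following order.

| Tolerance | Order of the minimum energy |
|---|---|
| $\varepsilon<\varepsilon_*$ | $1$ |
| $\varepsilon=\varepsilon_*<\varepsilon_0$ | between $K/\log^4K$ and $K$ |
| $\varepsilon_*<\varepsilon<\varepsilon_0$ | $K$ |

The upper bounds hold for every family. In the last regime, the optimal order is attained by a waveform whose shape ignores the PRCs.

Several ingredients come from other fields. The program that defines $\varepsilon_*$ is the real form of the semidefinite relaxation used in multicast beamforming [10], although here it gives an exact threshold. For orthogonal PRCs it yields a sum rule that resembles the user capacity of code-division systems [11] and Ball's complex plank theorem [12]. Our construction uses Bohr sets and the separation of large Fourier coefficients, which are standard in additive combinatorics [13]. The lower bounds use Maurey's sampling method [14], and at the threshold we chain such approximations in the spirit of [15].

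In Section 2 we recall the averaged phase model, and in Section 3 we define the ensemble and its critical tolerance. Section 4 treats the two sides of the threshold, and Section 5 treats the threshold itself. Section 6 discusses the scope of the results. Two auxiliary estimates are proved in the appendices.

## 2. Phase models

Consider the phase model $\dot\psi=\omega+Z(\psi)u$ with input $u=v(\Omega t)$, where $Z$ and $v$ are real, $2\pi$-periodic and square integrable. Write $\langle\cdot\rangle$ for the average over a period, $(f,g)=\langle fg\rangle$, and $T_\varphi f=f(\cdot+\varphi)$. The energy of $v$ is $\|v\|^2=\langle v^2\rangle$. For weak forcing, the slow phase obeys the averaged equation

$$\dot\varphi=\omega-\Omega+\Lambda_{Z,v}(\varphi),\qquad \Lambda_{Z,v}(\varphi)=(T_\varphi Z,v).\tag{1}$$

As in [4], the oscillator is *entrained* if (1) has a fixed point. All our results concern this criterion.

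Let $\mathcal P_0$ be the space of such functions with zero mean. Let $\mathcal P_K$ be its $2K$-dimensional subspace spanned by the harmonics $1,\dots,K$. For $f\in\mathcal P_0$ we write $f(\theta)=\sqrt2\,\mathrm{Re}\sum_{k\ge1}\hat f(k)e^{\mathrm ik\theta}$, so that $\|f\|^2=\sum_k|\hat f(k)|^2$. For $Z,v\in\mathcal P_0$,

$$\Lambda_{Z,v}(\varphi)=\mathrm{Re}\sum_{k\ge1}\hat Z(k)\overline{\hat v(k)}e^{\mathrm ik\varphi},\qquad \langle\Lambda_{Z,v}^2\rangle=\frac12\sum_{k\ge1}|\hat Z(k)|^2|\hat v(k)|^2.\tag{2}$$

The first series converges absolutely. We denote by $\Pi_S$ the projection onto a set $S$ of harmonics.

We take all PRCs in $\mathcal P_0$. The waveforms we construct are charge balanced, meaning $\langle v\rangle=0$, so they work equally well when constants are added to the PRCs. The lower bounds do not assume charge balance.

## 3. Ensembles with uncertain phase response

We describe the nominal PRCs by a nonempty compact set $\mathcal C\subset\mathbb R^d$ and a linear isometry $U:\mathbb R^d\to\mathcal P_0$. The nominal PRCs are the functions $Uc$ with $c\in\mathcal C$. Thus $\mathcal C$ records their inner products, and the orthonormal columns $z_1,\dots,z_d$ of $U$ record their shapes. We choose units so that $|c|\le1$ on $\mathcal C$, and assume that $\varepsilon_0=\min_{c\in\mathcal C}|c|>0$. The ensemble with tolerance $\varepsilon\ge0$ is

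$$\mathcal F=\{\dot\psi=\omega+Z(\psi)u\;:\;\omega\in[\omega_1,\omega_2],\ Z=Uc+h,\ c\in\mathcal C,\ h\in\mathcal P_0,\ \|h\|\le\varepsilon\}.\tag{3}$$

The problem solved in [4] has a single nominal PRC and $\varepsilon=0$.

Let $\Delta=\max\{|\omega_1-\Omega|,|\omega_2-\Omega|\}>0$. We define $E(U,\varepsilon)$ as the infimum of $\|v\|^2/\Delta^2$ over the waveforms that entrain every member of $\mathcal F$. Because $\Lambda_{Z,v}$ is linear in $v$, we may set $\Delta=1$ in the proofs. For entrainment it is sufficient that every PRC in (3) satisfy

$$\max\Lambda_{Z,v}\ge1\quad\text{and}\quad\min\Lambda_{Z,v}\le-1,\tag{4}$$

and it is necessary that every such PRC satisfy

$$\|\Lambda_{Z,v}\|_\infty\ge1.\tag{5}$$

If $\varepsilon\ge\varepsilon_0$, then $Z=0$ is allowed and $E(U,\varepsilon)=\infty$.

We define the *critical tolerance* by

$$\varepsilon_*^2=\max_{X\succeq0,\ \mathrm{tr}X=1}\ \min_{c\in\mathcal C}\ c^TXc=\min_{M\in\mathrm{conv}\{cc^T:\,c\in\mathcal C\}}\lambda_{\max}(M).\tag{6}$$

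The two expressions agree by the minimax theorem applied to $\mathrm{tr}(XM)$. In words, $\varepsilon_*$ is the RMS size of the leading uncentered principal component of the family, under the least favorable weighting of its members. Taking $X=I/d$, and using $X\preceq I$, gives $\varepsilon_0/\sqrt d\le\varepsilon_*\le\varepsilon_0$. Four examples follow directly from (6).

- For mutually orthogonal PRCs $Z_1,\dots,Z_N$, we have $\varepsilon_*^{-2}=\sum_j\|Z_j\|^{-2}$. Hence $\varepsilon<\varepsilon_*$ exactly when the squared relative errors $\varepsilon^2/\|Z_j\|^2$ sum to less than one.
- For two PRCs of unit norm, $\varepsilon_*^2=\frac12(1+|(Z_1,Z_2)|)$.
- For all PRCs of unit norm in a $d$-dimensional space, $\varepsilon_*=1/\sqrt d$.
- For convex $\mathcal C$, we have $\varepsilon_*=\varepsilon_0$. To see this, let $X$ project onto the direction of the shortest vector of $\mathcal C$.

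The last example includes a linearized parameter box. The interval $(\varepsilon_*,\varepsilon_0)$ can therefore be nonempty only for nonconvex families, such as mixtures of cell types.

## 4. Entrainment of an uncertain ensemble

### Case I: Below the critical tolerance, shifted PRC components entrain the ensemble with bounded energy.

Suppose that $\varepsilon<\varepsilon_*$, and put $\gamma=(\varepsilon_*-\varepsilon)/8\le1/8$. We will place the components of an optimal $X$ at different phases of one waveform. The values of $\Lambda_{Z,v}$ at those phases then measure $Z$ in nearly orthogonal directions, and an error of size $\varepsilon$ cannot cancel them all.

For a list $\mathbf f=(f_1,\dots,f_r)$ of functions, write $[Z,\mathbf f]=\big(\sum_i(Z,f_i)^2\big)^{1/2}$. This is a seminorm in each argument. If $\lambda$ is the largest eigenvalue of the Gram matrix of $\mathbf f$, then

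$$[Z,\mathbf f]\le\sqrt\lambda\,\|Z\|,\qquad\lambda\le\sum_i\|f_i\|^2.\tag{7}$$

Let $X=\sum_i\lambda_ib_ib_i^T$ be a spectral decomposition of a maximizer in (6). The list of functions $\sqrt{\lambda_i}\,Ub_i$ has total energy one, and its seminorm against $Uc$ is $(c^TXc)^{1/2}\ge\varepsilon_*$. Discard the terms with $\lambda_i<\gamma^2$. Since the $b_i$ are orthonormal, this lowers the seminorm by at most $\gamma$. The number $r$ of remaining terms satisfies $1\le r\le\min\{d,\gamma^{-2}\}$.

Next we remove a set of harmonics, which will make the locking range extend to both sides of $\Omega$. Define

$$B=\{k\ge1:\ \mathrm{dist}(k\beta,2\pi\mathbb Z)<\pi\gamma^2\}.\tag{8}$$

For uniformly random $\beta\in[0,2\pi)$, each $k$ belongs to $B$ with probability $\gamma^2$. We can therefore fix $\beta$ so that the remaining functions have total energy at most $\gamma^2$ on $B$. Deleting these harmonics and using (7), we obtain a list $\mathbf f$ with no harmonics in $B$ such that

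$$\sum_i\|f_i\|^2\le1,\qquad[Uc,\mathbf f]\ge\varepsilon_*-2\gamma\quad\text{for all }c\in\mathcal C.\tag{9}$$

Shifts decorrelate only those functions whose energy is spread over many harmonics, so we treat the dominant harmonics separately. Put

$$\kappa=\frac{\gamma^2}{3rd},\qquad\rho_k=\sum_i|\hat f_i(k)|^2,\qquad S=\{k:\rho_k>\kappa\},\qquad g_i=f_i-\Pi_Sf_i.$$

Then $\kappa|S|\le1$ and $S\cap B=\emptyset$. Multiplying the list $\mathbf f$ by an orthogonal $r\times r$ matrix preserves (9) and every $\rho_k$. We may thus assume that the $g_i$ are mutually orthogonal. Let $s=\sum_i\|g_i\|^2$.

Define $q\in\mathcal P_0$ by $\hat q(k)=\sqrt\kappa$ on $S$ and $\hat q(k)=0$ elsewhere, so that $\|q\|\le1$. For phases $\varphi_i$ and signs $\sigma_i$, our candidate waveform is

$$v_0=w+q,\qquad w=\sum_{i=1}^r\sigma_iT_{\varphi_i}g_i.\tag{10}$$

Set $w_i=\sigma_iT_{-\varphi_i}w$ and $q_i=\sigma_iT_{-\varphi_i}q$, so that $(Z,w_i+q_i)=\sigma_i\Lambda_{Z,v_0}(\varphi_i)$. Appendix A shows that the phases and signs can be chosen so that

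$$\sum_{n,i}(z_n,w_i-g_i)^2+\sum_{i,j}\big((w_i,w_j)-s\delta_{ij}\big)^2+\sum_{i\ne j}(q_i,q_j)^2\le\gamma^2.\tag{11}$$

Fix such a choice. The Gram matrices of $(w_i)$ and $(q_i)$ have norms at most $s+\gamma$ and $1+\gamma$, respectively. In particular, $\|v_0\|^2=\|w\|^2+\|q\|^2\le3$.

Now let $Z=Uc+h$ be any PRC in (3), and put $\tilde f_i=\Pi_Sf_i+w_i$. The two summands occupy disjoint sets of harmonics, so the Gram matrix of $\tilde{\mathbf f}$ has norm at most $(1-s)+(s+\gamma)$. By (7), $[h,\tilde{\mathbf f}]\le\varepsilon\sqrt{1+\gamma}\le\varepsilon+\gamma$. Since $\tilde f_i-f_i=w_i-g_i$, the first sum in (11) gives $[Uc,\tilde{\mathbf f}-\mathbf f]\le\gamma$. Combining these bounds with (9) yields

$$[Z,\tilde{\mathbf f}]\ge\varepsilon_*-\varepsilon-4\gamma=4\gamma.\tag{12}$$

Let $L=\|\Lambda_{Z,v_0}\|_\infty$. By (2), $L^2\ge\frac\kappa2\|\Pi_SZ\|^2$. We write $\tilde f_i=(w_i+q_i)+\Pi_Sf_i-q_i$ and use $r\le1/\kappa$ to obtain

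$$4\gamma\le\sqrt r\,L+\big(1+\sqrt{1+\gamma}\big)\|\Pi_SZ\|\le\frac{4L}{\sqrt\kappa}.$$

Hence $L\ge\gamma\sqrt\kappa$. Because $v_0$ has no harmonics in $B$, Appendix B shows that both $\max\Lambda_{Z,v_0}$ and $-\min\Lambda_{Z,v_0}$ are at least $\gamma^2L/2$. The waveform $v=2v_0/(\gamma^3\sqrt\kappa)$ therefore satisfies (4) for the whole ensemble. Its energy is at most $12/(\gamma^6\kappa)=36rd/\gamma^8$. Since $r\le\gamma^{-2}$, we have proved the following.

**Theorem 1.** *If $0\le\varepsilon<\varepsilon_*$, then for every linear isometry $U:\mathbb R^d\to\mathcal P_0$,*

$$E(U,\varepsilon)\le36\,d\left(\frac{8}{\varepsilon_*-\varepsilon}\right)^{10},$$

*and a charge-balanced waveform meets this bound.*

The bound depends on neither the number of nominal PRCs nor their number of harmonics.

### Case II: Above the critical tolerance, most families require energy proportional to the number of harmonics.

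Let $K\ge\max\{d,2\}$, and let $U$ be uniformly distributed among the linear isometries $\mathbb R^d\to\mathcal P_K$. We use only errors $h\in\mathcal P_K$. Projecting $v$ onto $\mathcal P_K$ then preserves all interaction functions and does not increase the energy, so we assume $v\in\mathcal P_K$.

We first derive a consequence of entrainment that is valid for every $\varepsilon$. By (6) and Carathéodory's theorem, there are $N\le2d^2$ points $c_j\in\mathcal C$ and probability weights $\pi_j$ with

$$\sum_{j=1}^N\pi_jc_jc_j^T\preceq\varepsilon_*^2I.\tag{13}$$

Regard $U=(z_1,\dots,z_d)$ as a vector in the Euclidean space $\mathcal P_K^d$. Write $c\otimes y$ for the list obtained by multiplying $y$ by each coordinate of $c$, so that $(U,c\otimes y)=(Uc,y)$. Let $\Gamma$ be a grid of $8K$ equally spaced phases. We call the maps

$$v\mapsto\pm c_j\otimes T_{-\varphi}v,\qquad1\le j\le N,\quad\varphi\in\Gamma,$$

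*elementary operators*. There are at most $32d^2K$ of them, and each has norm at most one. Let $\mathcal A$ be their convex hull. Let $\mathcal A_m$ be the set of averages of $m$ of them, with repetition allowed. These sets do not depend on $U$ or $\varepsilon$.

Suppose that $v$ satisfies (5) for all the PRCs under consideration, and put $P=\|v\|^2$. Taking $h=0$ shows that $P\ge1$. By Bernstein's inequality $\|\Lambda'\|_\infty\le K\|\Lambda\|_\infty$, the maximum of $|\Lambda_{Z,v}|$ on $\Gamma$ is at least $1-\pi/8>1/2$. With $\mathcal Y=\mathrm{conv}\{\pm T_{-\varphi}v:\varphi\in\Gamma\}$, it follows that

$$\min_{h\in\mathcal P_K,\ \|h\|\le\varepsilon}\ \max_{y\in\mathcal Y}\ (Uc_j+h,y)\ge\tfrac12.$$

The minimax theorem gives $y_j\in\mathcal Y$ with $(Uc_j,y_j)\ge\varepsilon\|y_j\|+\frac12$. In particular, $\frac12\le\|y_j\|\le\sqrt P$. Define

$$Y=\sum_j\pi_j\,c_j\otimes\frac{y_j}{\|y_j\|},\qquad W=\sum_j\frac{\pi_j}{\|y_j\|}.$$

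Then $(U,Y)\ge\varepsilon+W/2$, and $Y=WAv$ for some $A\in\mathcal A$. For any $V\in\mathcal P_K^d$, viewed as a linear map on $\mathbb R^d$, (13) gives

$$(V,Y)\le\sum_j\pi_j\|Vc_j\|\le\Big(\sum_j\pi_j\|Vc_j\|^2\Big)^{1/2}\le\varepsilon_*\|V\|.$$

Thus $\|Y\|\le\varepsilon_*$. With $x=W/\varepsilon_*$, we conclude that

$$\|xAv\|\le1,\qquad(U,xAv)\ge\frac{\varepsilon}{\varepsilon_*}+\frac x2,\qquad P^{-1/2}\le\varepsilon_*x\le2.\tag{14}$$

We now bound $(U,Av)$ from above, for all $A$ and $v$ at once. The range of a fixed $A$ has dimension at most $2K$. The coordinates of $U$ are centered and uncorrelated, with variance $1/(2K)$. The projection of $U$ onto this range therefore has expected squared length at most one.

We use the following concentration inequality [16, Theorem 5.17]. If $F$ is 1-Lipschitz on $SO(n)$ for the Hilbert–Schmidt norm, then under Haar measure

$$\mathbb P(F\ge\mathbb EF+t)\le e^{-(n-2)t^2/24}.$$

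Our $U$ is distributed as the first $d$ columns of a random element of $SO(2K)$, and $2K-2\ge K$. Hence the length of its projection exceeds $1+t$ with probability at most $e^{-Kt^2/24}$.

Put $b=100d^2$. For $1\le m\le K$, counting multisets gives $|\mathcal A_m|\le\big(e(32d^2K+m)/m\big)^m\le(bK/m)^m$. Define

$$\delta_m=\Big(\frac{48m}{K}\log\frac{bK}{m}\Big)^{1/2}.$$

By a union bound, outside an event of probability at most

$$\sum_{m=1}^K\Big(\frac{m}{bK}\Big)^m\le\frac1K\sum_{m\ge1}mb^{-m}<\frac1K,$$

we have $(U,A'v)\le(1+\delta_m)\|A'v\|$ for all $m\le K$, all $A'\in\mathcal A_m$ and all $v\in\mathcal P_K$. Fix such a $U$.

Given $A\in\mathcal A$, let $A'$ be the average of $m$ independent random elementary operators, each with mean $A$. Then $\mathbb EA'v=Av$ and $\mathbb E\|A'v\|^2\le\|Av\|^2+P/m$. Taking expectations in the preceding bound gives

$$(U,Av)\le(1+\delta_m)\big(\|Av\|^2+P/m\big)^{1/2}.\tag{15}$$

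Assume now that $\varepsilon>\varepsilon_*$, and put $\tau=\min\{1,\varepsilon/\varepsilon_*-1\}$. Equations (14) and (15) imply

$$1+\tau+\frac x2\le(1+\delta_m)\Big(1+\frac{x^2P}{m}\Big)^{1/2},\qquad1\le m\le K.\tag{16}$$

Choose $\xi=\min\{1,\tau+x/4\}$ and $m=\lceil256P\xi\rceil$. Since $x\ge P^{-1/2}$ and $P\ge1$, we have $P\xi\ge1/4$, and so $m\le260P\xi$. Also $m\ge64P\min\{1,x\}$, so the square root in (16) is at most $1+x/8$.

If $m\le K$, then either $\delta_m\ge1$ or (16) gives $\delta_m\ge\tau+x/4$. In both cases $\delta_m\ge\xi$. With $\mu=m/K$, this reads $48\mu\log(b/\mu)\ge\xi^2$. The inequality $\log y\le\sqrt y$ then gives $b/\mu\le48^2b^2/\xi^4\le(b/\xi)^4$, and therefore

$$\frac mK\ge\frac{\xi^2}{192\log(b/\xi)}.$$

This inequality also holds, trivially, if $m>K$. Using $m\le260P\xi$ and $\xi\ge\tau$, we obtain the lower bound.

**Theorem 2.** *Let $K\ge\max\{d,2\}$, and let $U:\mathbb R^d\to\mathcal P_K$ be a uniformly random linear isometry. With probability at least $1-1/K$, every $\varepsilon>\varepsilon_*$ satisfies*

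$$E(U,\varepsilon)\ge\frac{\tau K}{50000\,\log(100d^2/\tau)},\qquad\tau=\min\Big\{1,\frac{\varepsilon}{\varepsilon_*}-1\Big\}.$$

*The bound remains valid when the errors are restricted to $\mathcal P_K$.*

To match this order, let $U:\mathbb R^d\to\mathcal P_K$ be any linear isometry and let $\varepsilon<\varepsilon_0$. With independent uniform signs $\sigma_k$, define

$$v_1(\theta)=\sqrt2\sum_{k=1}^K\sigma_k\cos k\theta,\qquad\|v_1\|^2=K.\tag{17}$$

Each $\Lambda_{z_n,v_1}(\varphi)$ is a sum of random signs with total variance at most one, so its fourth moment is at most three. The function $R=(\sum_n\Lambda_{z_n,v_1}^2)^{1/2}$ therefore satisfies $\mathbb E\langle R^4\rangle\le3d^2$. By Markov's inequality, $\langle R^4\rangle\le16d^2$ with probability at least $13/16$.

On this event, take any $Z=Uc+h$ in (3). Put $z=Uc/|c|$ and $\Lambda=\Lambda_{Z,v_1}$. Then $|\Lambda_{z,v_1}|\le R$, and $\langle\Lambda^2\rangle\le\|Z\|^2/2\le2$. By (2) and Hölder's inequality,

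$$\frac{\varepsilon_0-\varepsilon}{2}\le\frac{(Z,z)}2=\langle\Lambda\,\Lambda_{z,v_1}\rangle\le\langle|\Lambda|\rangle^{1/2}\langle\Lambda^2\rangle^{1/4}\langle R^4\rangle^{1/4}.$$

Since $\Lambda$ has zero mean, both $\max\Lambda$ and $-\min\Lambda$ are at least

$$\tfrac12\langle|\Lambda|\rangle\ge\frac{(\varepsilon_0-\varepsilon)^2}{32\sqrt2\,d}.$$

Rescaling $v_1$ gives (4), which proves the matching upper bound.

**Theorem 3.** *Let $0\le\varepsilon<\varepsilon_0$, and let $U:\mathbb R^d\to\mathcal P_K$ be any linear isometry. With probability at least $13/16$, the waveform (17), rescaled to energy $2048\,d^2K\Delta^2/(\varepsilon_0-\varepsilon)^4$, entrains the ensemble (3).*

In this section, we have shown that for every $\mathcal C$,

$$\sup_UE(U,\varepsilon)<\infty\quad\Longleftrightarrow\quad\varepsilon<\varepsilon_*.\tag{18}$$

For fixed $\varepsilon\in(\varepsilon_*,\varepsilon_0)$ and most $U$, the best waveform improves on the random waveform (17) only by a factor that is bounded independently of $K$.

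The factor $d$ in Theorem 1 is also necessary. Take two orthonormal PRCs $z_1,z_2\in\mathcal P_K$ for which the conclusion of Theorem 2 holds. As a new nominal family, take all functions $\frac12(z_j+h)$ with $h\in\mathcal P_K$ and $\|h\|\le0.9$. This family has dimension $d=2K$. Its critical tolerance is at least $0.05/\sqrt2$, as one sees by taking $X$ to be half the projection onto the span of $z_1,z_2$. Since $0.9>1/\sqrt2$, it requires energy of order at least $d$ even at tolerance zero.

## 5. Robustness of entrainment near the critical tolerance

Theorem 2 gives no information when $\varepsilon=\varepsilon_*$. To treat this case, we refine (15) by approximating $A$ at many values of $m$ in succession. Throughout this section $\mathcal C$ is fixed, $K$ is large, and $C$ denotes constants that depend only on $d$.

Let $G\in\mathcal P_K^d$ have independent centered Gaussian coordinates of variance $1/(2K)$. Its polar factor $U=G(G^TG)^{-1/2}$ is a uniformly random isometry. In the Hilbert–Schmidt norm, $\|U-G\|\le\|G^TG-I\|$, and the latter has mean square $d(d+1)/(2K)$.

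The vectors $\hat G(k)\in\mathbb C^d$ are independent complex Gaussians. Put $p_k=|\hat G(k)|^2/d$. Then $\sum_kp_k=\mathrm{tr}(G^TG)/d$, and each $Kp_k$ is an average of $d$ standard exponential variables. With probability tending to one,

$$\|U-G\|\le\frac{\log K}{\sqrt K},\qquad\sum_kp_k\le1+\frac{\log K}{\sqrt K},\qquad\max_kp_k\le\frac{2\log K}{K}.\tag{19}$$

Condition on values $p_k$ that satisfy the last two bounds. The directions of the $\hat G(k)$ remain independent and uniform.

Each $A\in\mathcal A$ acts by $\widehat{Av}(k)=a_k\hat v(k)$, with $a_k\in\mathbb C^d$ and $|a_k|\le1$. Let $t$ be a power of two in $[K^{-2},1]$, and define

$$n_k(A)=\frac{a_k}{\sqrt{|a_k|^2+t}},\qquad F(A)=\sum_k|\hat G(k)^*n_k(A)|^2,\qquad\chi(A)=\sum_k\frac{p_k}{|a_k|^2+t}.$$

The conditional mean of $F(A)$ is $\sum_kp_k|n_k(A)|^2=\sum_kp_k-t\chi(A)$. Let $F^\circ(A)$ be $F(A)$ minus this mean. We use the pseudometric

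$$D(A,A')=\Big(\sum_kp_k|n_k(A)-n_k(A')|^2\Big)^{1/2}.$$

The $k$th term of $F(A)-F(A')$ is at most $2dp_k|n_k(A)-n_k(A')|$ in absolute value. The Cauchy–Schwarz inequality gives the deterministic bound $|F^\circ(A)-F^\circ(A')|\le CD(A,A')$. Hoeffding's inequality gives

$$\mathbb P\big(|F^\circ(A)-F^\circ(A')|>yD(A,A')\big)\le2\exp\Big(-\frac{Ky^2}{16d^2\log K}\Big).$$

Since $|\mathcal A_m|\le(32d^2K)^m$, a union bound shows that, with probability tending to one,

$$|F^\circ(A)-F^\circ(A')|\le C\log K\,\sqrt{m/K}\;D(A,A')\tag{20}$$

for all our values of $t$, all $m\ge1$, all $A\in\mathcal A_m$ and all $A'\in\mathcal A_{2m}$. Since $0\in\mathcal A_2$, this includes the bound $|F^\circ(A)|\le C\log K/\sqrt K$ on $\mathcal A_1$. Fix $G$ satisfying (19) and (20).

Let $A\in\mathcal A$. Any nonzero vectors $p,p'$ satisfy $\big|p/|p|-p'/|p'|\big|\le2|p-p'|/|p|$. Applying this to $(a_k,\sqrt t)$ and $(a_k',\sqrt t)$ gives

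$$|n_k(A)-n_k(A')|\le\frac{2|a_k-a_k'|}{\sqrt{|a_k|^2+t}}.$$

The random average used in (15) has $\mathbb E|a_k-a_k'|^2\le1/m$ for every $k$. Hence there is $A_m\in\mathcal A_m$ with $D(A,A_m)\le2\sqrt{\chi(A)/m}$.

Apply (20) along $A_1,A_2,A_4,\dots$, stopping at the first index that is at least $K$. Use the deterministic bound for the final step to $A$. There are $O(\log K)$ steps, and each contributes at most $C\log K\sqrt{\chi(A)/K}$. Thus, with $\nu=C\log^2K/\sqrt K$ for a sufficiently large $C$,

$$F(A)\le1+\nu+\nu\sqrt{\chi(A)}-t\chi(A)\le1+\nu+\frac{\nu^2}{4t}.\tag{21}$$

Suppose now that $v\in\mathcal P_K$ entrains the ensemble with errors in $\mathcal P_K$, and that its energy satisfies $P\le(12\nu)^{-2}$. Take $A$ and $x$ from (14). Summing over harmonics and using the Cauchy–Schwarz inequality gives

$$(G,xAv)\le F(A)^{1/2}\big(\|xAv\|^2+tx^2P\big)^{1/2}\le\tfrac12\big(F(A)+1+tx^2P\big).$$

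Choose a power of two $t$ between $\nu/(2x\sqrt P)$ and $\nu/(x\sqrt P)$. By (14), $x\sqrt P\ge1$ and $x\le2/\varepsilon_*$. Hence $3\varepsilon_*\nu^2\le t\le\nu$, so $t\in[K^{-2},1]$ for large $K$. Equations (14), (19) and (21) now yield

$$\frac{\varepsilon}{\varepsilon_*}+\frac x2\le1+\frac{3\nu}2+\frac{\nu^2}{8t}+\frac{tx^2P}{2}\le1+3\nu x\sqrt P\le1+\frac x4.$$

It follows that $\varepsilon_*-\varepsilon\ge\varepsilon_*x/4\ge1/(4\sqrt P)$. This proves our last result.

**Theorem 4.** *Fix $\mathcal C$, and let $U:\mathbb R^d\to\mathcal P_K$ be a uniformly random linear isometry. There is a constant $C_d$, depending only on $d$, such that with probability tending to one as $K\to\infty$, every $\varepsilon\in[0,\varepsilon_*]$ satisfies*

$$E(U,\varepsilon)\ge\min\left\{\frac{1}{16(\varepsilon_*-\varepsilon)^2},\ \frac{K}{C_d\log^4K}\right\}.$$

*At $\varepsilon=\varepsilon_*$ the first term is read as $+\infty$.*

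## 6. Conclusions

For the averaged phase model, we have found the exact RMS tolerance below which the inner products of a nominal family guarantee entrainment with bounded energy. Below this tolerance, a superposition of shifted PRC components extends the difference of shifted PRCs found in [4]. Between $\varepsilon_*$ and $\varepsilon_0$, no waveform improves on the order of energy of a random one for most families with many harmonics.

The lower bounds also apply to averaged $n:m$ entrainment at the same target frequency. Indeed, $Z\mapsto\langle Z(m\theta)v(n\theta)\rangle$ is a linear functional of norm at most $\|v\|$. A $1:1$ waveform of no greater energy therefore produces the same interaction functions.

Our lower bounds concern typical families with many harmonics, and their constants are too weak to be informative for a particular model with few harmonics. Theorem 3 shows that such models can be entrained at any tolerance below $\varepsilon_0$. Two quantitative questions remain open. The worst-case energy diverges as $\varepsilon\uparrow\varepsilon_*$ at a rate between $(\varepsilon_*-\varepsilon)^{-2}$ and $(\varepsilon_*-\varepsilon)^{-10}$, and a factor $\log^4K$ separates our bounds at $\varepsilon=\varepsilon_*<\varepsilon_0$. We have not treated feedback or slowly modulated inputs.

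## Appendix A. Choice of phases and signs

To prove (11), choose all $\varphi_i$ and $\sigma_i$ independently and uniformly. Recall that $\sum_i|\hat g_i(k)|^2$ equals $\rho_k\le\kappa$ outside $S$ and vanishes on $S$. Consequently $\sum_{k\notin S}\rho_k^2\le\kappa$.

First, $w_i-g_i=\sum_{l\ne i}\sigma_i\sigma_lT_{\varphi_l-\varphi_i}g_l$. Averaging over the signs and then using (2) gives

$$\mathbb E(z_n,w_i-g_i)^2=\frac12\sum_{l\ne i}\sum_k|\hat z_n(k)|^2|\hat g_l(k)|^2\le\frac\kappa2.$$

Second,

$$\sigma_i\sigma_j(w_i,w_j)=\sum_{l,l'}\sigma_l\sigma_{l'}\Lambda_{g_l,g_{l'}}(\varphi_l-\varphi_{l'}+\varphi_j-\varphi_i).$$

The terms with $l=l'$ sum to $\sum_{k\notin S}\rho_k\cos k(\varphi_j-\varphi_i)$. This equals $s$ if $i=j$, and otherwise has mean square at most $\kappa/2$.

For $l\ne l'$, the argument is an integer combination of the phases. If that combination is identically zero, the term vanishes because $(g_l,g_{l'})=0$. Otherwise it is uniform modulo $2\pi$, and the term has mean square $\frac12\sum_k|\hat g_l(k)|^2|\hat g_{l'}(k)|^2$. The signs make distinct unordered pairs $\{l,l'\}$ orthogonal to each other and to the terms with $l=l'$. Each such pair contributes two terms, so

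$$\mathbb E\big((w_i,w_j)-s\delta_{ij}\big)^2\le\frac\kappa2+\sum_{l\ne l'}\sum_k|\hat g_l(k)|^2|\hat g_{l'}(k)|^2\le\frac{3\kappa}2.$$

Third, for $i\ne j$, (2) gives $\mathbb E(q_i,q_j)^2=\kappa^2|S|/2\le\kappa/2$.

Since $r\le d$, the left side of (11) has expectation at most $\frac12rd\kappa+2r^2\kappa\le3rd\kappa=\gamma^2$. Some choice of phases and signs therefore satisfies (11).

## Appendix B. Two-sided locking ranges

Let $\Lambda(\varphi)=\mathrm{Re}\sum_{k\ge1}\ell_ke^{\mathrm ik\varphi}$ be absolutely convergent, with $\ell_k=0$ on the set $B$ in (8). We show that $\max\Lambda$ and $-\min\Lambda$ are both at least $\frac12\gamma^2\|\Lambda\|_\infty$.

Put $\eta=\pi\gamma^2$, and consider the tent function $H(y)=\max\{0,\,1-\mathrm{dist}(y,2\pi\mathbb Z)/\eta\}$. Its Fourier series is $\sum_{l\in\mathbb Z}\alpha_le^{\mathrm ily}$, where

$$\alpha_0=\frac{\eta}{2\pi}=\frac{\gamma^2}{2},\qquad\alpha_l=\alpha_0\Big(\frac{\sin(l\eta/2)}{l\eta/2}\Big)^2\quad(l\ne0).$$

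The coefficients are nonnegative and sum to $H(0)=1$. Since $H(k\beta)=0$ for $k\notin B$,

$$\sum_l\alpha_l\Lambda(\varphi+l\beta)=\mathrm{Re}\sum_{k\ge1}\ell_kH(k\beta)e^{\mathrm ik\varphi}=0.$$

Taking $\varphi$ to be a minimum point of $\Lambda$ gives $0\le\alpha_0\min\Lambda+(1-\alpha_0)\max\Lambda$. Because $\Lambda$ has zero mean,

$$\max\Lambda\ge\alpha_0(\max\Lambda-\min\Lambda)\ge\alpha_0\|\Lambda\|_\infty.$$

The same argument applies to $-\Lambda$.

## References

[1] Y. Kuramoto. *Chemical Oscillations, Waves, and Turbulence*. Springer, 1984.

[2] A. Pikovsky, M. Rosenblum, and J. Kurths. *Synchronization: A Universal Concept in Nonlinear Sciences*. Cambridge University Press, 2001.

[3] T. Harada, H.-A. Tanaka, M. J. Hankins, and I. Z. Kiss. Optimal waveform for the entrainment of a weakly forced oscillator. *Physical Review Letters*, 105:088301, 2010.

[4] A. Zlotnik and J.-S. Li. Optimal entrainment of neural oscillator ensembles. arXiv:1202.5080, 2012.

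[5] A. Zlotnik, Y. Chen, I. Z. Kiss, H.-A. Tanaka, and J.-S. Li. Optimal waveform for fast entrainment of weakly forced nonlinear oscillators. *Physical Review Letters*, 111:024102, 2013.

[6] A. Zlotnik and J.-S. Li. Optimal subharmonic entrainment. arXiv:1401.1863, 2014.

[7] Y. Kato, A. Zlotnik, J.-S. Li, and H. Nakao. Optimization of periodic input waveforms for global entrainment of weakly forced limit-cycle oscillators. arXiv:2103.02880, 2021.

[8] D. Wilson and J. Moehlis. An energy-optimal approach for entrainment of uncertain circadian oscillators. *Biophysical Journal*, 107:1744–1755, 2014.

[9] D. Wilson, A. B. Holt, T. I. Netoff, and J. Moehlis. Optimal entrainment of heterogeneous noisy neurons. *Frontiers in Neuroscience*, 9:192, 2015.

[10] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo. Transmit beamforming for physical-layer multicasting. *IEEE Transactions on Signal Processing*, 54:2239–2251, 2006.

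[11] P. Viswanath, V. Anantharam, and D. N. C. Tse. Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers. *IEEE Transactions on Information Theory*, 45:1968–1983, 1999.

[12] K. Ball. The complex plank problem. *Bulletin of the London Mathematical Society*, 33:433–442, 2001.

[13] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, exposé V, École Polytechnique, 1980–1981.

[15] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61:1025–1045, 2008.

[16] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
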